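# Phase Transition and Model Order Selection for Graph Clustering with Arbitrary Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random interconnection model (RIM) of Chen and Hero, edges between clusters $i$ and $j$ appear independently with probability $p_{ij}$, and the graphs inside the clusters are arbitrary. Known recovery guarantees require each cluster to be well connected relative to these probabilities. We show that inhomogeneous interconnections make every assumption on the clusters unnecessary, and we determine the limit of recovery. Let $I$ be the least Chernoff information between two clusters, computed only from their connections to the remaining clusters. For clusters of linear size and $I\to\infty$, the minimax fraction of misclassified nodes is $e^{-(1+o(1))I}$, and exact recovery has a sharp phase transition at $I=\log n$. A polynomial-time algorithm attains this rate at every edge density, even if an adversary chooses the clusters after seeing the interconnections. It knows neither the $p_{ij}$ nor the number of clusters. Under a gap condition on the $p_{ij}$ alone, it returns a single partition with the correct model order. Without that condition it returns a short list. The main tool is one convex program that estimates the densities of all large quasi-random submatrices of an arbitrary matrix without locating them.

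**Index Terms:** community detection, minimax rate, model selection, modular decomposition, phase transition, semirandom graphs.

## I. Introduction

Graph clustering divides the nodes of a network into groups, and most of its theory is developed for the stochastic block model (SBM). In that model every cluster is an Erdős–Rényi graph. Clusters in applications may instead be grids, trees, unions of cliques or graphs with hubs. A method that fits Erdős–Rényi blocks can then misjudge both the clusters and their number.

Chen and Hero [1] proposed the random interconnection model (RIM) for this situation. It assumes only that the edges between clusters are random. When all interconnection probabilities equal $p$, they show that spectral graph clustering has a critical value $p^*$ governed by the Laplacian eigenvalues of the clusters. They also propose to select the smallest number of clusters for which the interconnections pass tests of randomness and lie below the estimated critical value. Their analysis is for dense graphs. It leaves the inhomogeneous transition open and does not prove that the selected order is correct. For weakly connected clusters, such as stars, it gives $p^*=0$.

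This paper asks what the best algorithm can do when nothing is assumed about the clusters. There are three contributions.

First, we find the phase transition. The edges from a node to clusters $i$ and $j$ cannot be trusted when deciding between these two clusters, but its edges to the other clusters can. We prove that the Chernoff information of these edges is the minimax error exponent, and that it is attained in polynomial time. No assortativity, expansion, connectivity or degree bound is required, and the $p_{ij}$ may lie anywhere in $[0,1]$.

Second, we prove that the model order can be selected consistently. The condition involves only the interconnection probabilities and the smallest cluster size. It allows bounded inter-cluster degrees, and in dense graphs it allows polynomially many clusters.

Third, we give a convex program that assigns an estimated edge probability to every pair of nodes. The estimate is accurate on most of every large block that looks random, whatever the rest of the graph contains. This reduces clustering to an almost noiseless combinatorial problem.

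Sec. II reviews related work, and Sec. III defines the model. Sec. IV states the results, Sec. V gives the algorithm, and Sec. VI concludes. The proofs are in the appendix.

## II. Related Work

### A. Phase transitions in graph clustering

For the SBM with logarithmic degrees, Abbe and Sandon [2] showed that exact recovery is governed by the Chernoff–Hellinger divergence between rows of the connectivity matrix. Optimal misclassification exponents, and algorithms that attain them by refining a rough partition, appear in [3]–[6]. In these results the edges inside the clusters are random as well.

Robust versions of the SBM allow an adversary to make monotone changes or to corrupt a small fraction of the nodes or edges [7]–[11]. In the RIM, the adversary controls a constant fraction of the pairs at every node and may add or delete edges there. These edges may far outnumber the random ones. The list-decoding model of [12] is also different, because the rows of the community to be found are assumed to be random.

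The closest works besides [1] are [13] and [14]. Makarychev, Makarychev and Vijayaraghavan [13] allow arbitrary clusters joined by random edges. They obtain constant-factor approximations for cut problems, and they approximately recover the clusters when these expand well enough. Bhaskara et al. [14] prove exact recovery by spectral bisection for deterministic clusters with large minimum degree and spectral gap. Both use one interconnection probability. Theorem 1 shows that some assumption on the clusters is unavoidable in that case. To our knowledge, the results below are the first sharp recovery guarantees that make no such assumption.

### B. Model order selection

Consistent estimators of the number of clusters are known for the SBM and its degree-corrected version [15]–[17]. They rely on a parametric model inside each cluster. We follow [1] in seeking the smallest order at which the interconnections are random. Our selection step is a statistical version of Gallai's modular decomposition [18], in its form for edge-colored complete graphs [19].

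### C. Sources of the techniques

The use of Grothendieck's inequality for sparse random graphs is due to Guédon and Vershynin [20]. Spreading the solution of a relaxation so that it covers every valid solution is an idea from list-decodable regression [21], [22]. Our logarithmic objective is that of proportional fairness [23]. Our refinement encodes a uniqueness proof as a semidefinite program, in the manner of [24], [25]. Liu and Moitra [9] use a different semidefinite refinement to reach minimax rates robustly. The lower bound combines the reduction to node-wise tests in [3] with the tilting argument of [26]. The arcsine scale is also used in the tests of [1].

## III. Random Interconnection Model and Separation Measures

### A. Random interconnection model

The $n$ nodes are partitioned into clusters $V_1,\dots,V_K$ of sizes $n_k\ge\alpha n$, and $\sigma(v)$ denotes the cluster of $v$. For $i\ne j$, each pair in $V_i\times V_j$ is an edge independently with probability $p_{ij}=p_{ji}$. The edges inside the clusters are arbitrary. Unlike [1], we allow the clusters to be disconnected and to be chosen after the interconnections are drawn.

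The algorithm receives the adjacency matrix $A$ and the number $\alpha$. Its own random choices are independent of $A$.

The distance between two partitions is the least number of nodes whose removal makes them equal. This is a metric. We write $\operatorname{err}(\widehat\Pi)$ for the distance from $\widehat\Pi$ to the true partition.

Throughout, $J$ is the all-ones matrix and $\circ$ is the entrywise product. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Logarithms are natural.

### B. Separation measures

For $i\neq j$ and $0<t<1$, define

$$
c_{ij}(t)=-\sum_{k\ne i,j}n_k\log\Big(p_{ik}^{\,t}\,p_{jk}^{\,1-t}+(1-p_{ik})^t(1-p_{jk})^{1-t}\Big),
\qquad
I=\min_{i\ne j}\ \sup_{0<t<1}c_{ij}(t). \tag{1}
$$

The sum omits $k=i$ and $k=j$. Hence $I=0$ when $K=2$ or when all $p_{ij}$ are equal.

We measure probabilities on the variance-stabilized scale

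$$
h(p)=\sqrt n\,\arcsin\sqrt p,\qquad\text{and put}\qquad s(p)=\sqrt{np(1-p)} .
$$

Let $K\ge3$. For $S\subset\{1,\dots,K\}$ with $2\le|S|\le K-1$, let

$$
\operatorname{gap}(S)=\max_{i,j\in S,\ k\notin S}|h(p_{ik})-h(p_{jk})|,\qquad
\Delta=\min_S\operatorname{gap}(S),\qquad
\Delta_2=\min_{|S|=2}\operatorname{gap}(S). \tag{2}
$$

Thus $\Delta\le\Delta_2$, with equality when $K=3$. We call the array $(p_{ij})$ *prime* if $\Delta>0$. For example, it is prime whenever the numbers $p_{ij}$, $i<j$, are distinct.

Primality is a minimality condition. If $\operatorname{gap}(S)=0$, merging the clusters in $S$ describes the same random graph as a RIM of smaller order. A description of smallest order $K\ge2$ therefore either has $K=2$ or is prime.

## IV. Breakdown Condition and Phase Transition Analysis

The first theorem limits every procedure, including one that knows the parameters and has unlimited running time.

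**Theorem 1 (Breakdown condition).** *Suppose $I\le\alpha n$. Let $\varepsilon=\exp(-I-10(1+I)^{3/4})$, and let $r\le\alpha n/4$ be a positive integer. There is a distribution over RIM instances, with the given $K$ and $p_{ij}$ and with cluster sizes within $r$ of the given ones, on which any procedure that outputs $N$ partitions satisfies*

$$
\mathbb P\big(\text{some output has }\operatorname{err}\le r\varepsilon/2\big)\le N e^{-r\varepsilon/8}.
$$

*In these instances the clusters are drawn without seeing the interconnections.*

When $I\to\infty$, the choice $r=\lfloor n/I\rfloor$ changes the sizes by $o(n)$ and gives $r\varepsilon=ne^{-(1+o(1))I}$. When $I$ stays bounded, as in the homogeneous RIM, a constant fraction of errors is unavoidable.

The main theorem attains this exponent. Set

$$
m=\big\lceil\alpha^{-1}\log(20/\alpha)\big\rceil,\qquad T=\big(180\,m^2/\alpha^2\big)^2 . \tag{3}
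$$

**Theorem 2 (Phase transition).** *Fix $\alpha>0$, and consider any sequence of RIMs with $I\to\infty$. The following hold with probability $1-o(1)$, uniformly over all ways of choosing the clusters.*

*(a) If $\Delta\ge5T$, Algorithm 1 returns the order $K$ and a partition with*

$$
\operatorname{err}\le n\,e^{-(1-o(1))I}. \tag{4}
$$

*(b) With no condition on $\Delta$, the list version of Algorithm 1 returns $O(\log n)$ partitions, one of which satisfies (4).*

*Both versions run in polynomial time.*

The condition in (a) asks for a constant gap on a scale whose range is of order $\sqrt n$. For $K=3$ it follows from $I\to\infty$.

**Corollary 1 (Exact recovery).** *Fix $\alpha,\delta>0$. If $I\ge(1+\delta)\log n$, then with probability $1-o(1)$ the list contains the true partition, and Algorithm 1 returns it when $\Delta\ge5T$. If $I\le(1-\delta)\log n$, there is a distribution over instances with the same $p_{ij}$ and with sizes $n_k+o(n)$ on which any procedure listing $\exp(n^{\delta/2})$ partitions misses the true one with probability $1-o(1)$.*

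The next corollary evaluates this criterion in three regimes. Primality of a fixed array $Q$ means, as above, that every admissible $S$ has $i,j\in S$ and $k\notin S$ with $Q_{ik}\ne Q_{jk}$.

**Corollary 2 (Explicit thresholds).** *Fix $K\ge3$ and a prime array $Q$, and let $n_k/n\to\rho_k>0$.*

*(a) If $p_{ij}=Q_{ij}$, the order and the clusters are recovered exactly with probability $1-o(1)$.*

*(b) If $p_{ij}=Q_{ij}\log n/n$, the threshold for exact recovery is*

$$
\min_{i\ne j}\ \sup_{0<t<1}\ \sum_{k\ne i,j}\rho_k\Big(tQ_{ik}+(1-t)Q_{jk}-Q_{ik}^{\,t}Q_{jk}^{\,1-t}\Big)=1 .
$$

*(c) If $p_{ij}=p+Q_{ij}\sqrt{\log n/n}$ for a fixed $p\in(0,1)$, the threshold is*

$$
\min_{i\ne j}\ \sum_{k\ne i,j}\rho_k(Q_{ik}-Q_{jk})^2=8p(1-p).
$$

Part (a) is the dense setting of [1]. It applies to stars, paths and other clusters with $p^*=0$. Part (b) is the threshold of [2] with two coordinates deleted, so those two coordinates are exactly the cost of allowing arbitrary clusters. In part (c), the interconnection probabilities differ by $O(\sqrt{\log n/n})$, while the adversary can change the densities inside the clusters by a constant.

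Order selection needs neither growing degrees nor a fixed $\alpha$.

**Theorem 3 (Model order selection).** *Let $K\ge3$ and $\Delta\ge5T$, where $\alpha$ may depend on $n$. With probability $1-O(1/n)$, Algorithm 1 without its refinement step returns the order $K$ and a partition with $\operatorname{err}\le2\alpha n\sqrt{T/\Delta_2}$.*

For fixed $\alpha$, this covers $p_{ij}=dQ_{ij}/n$ with $Q$ prime and $d$ a large constant. When $\Delta$ is of order $\sqrt n$, it covers up to $n^{1/16-o(1)}$ clusters of equal size.

Theorems 2 and 3 rest on a statement about arbitrary matrices. Let $\mathcal G$ be the convex set of $n\times n$ matrices with entries $\langle x_u,y_v\rangle$, where the vectors $x_u,y_v$ have norm at most one. Put $\|B\|_{\mathcal G}=\max_{M\in\mathcal G}\langle B,M\rangle$. A rectangle $U\times U'$ with indicator matrix $R$ is *quasi-random with density $p$* if

$$
\|(A-pJ)\circ R\|_{\mathcal G}\le4n\,(1+s(p)). \tag{5}
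$$

**Theorem 4 (Densities of hidden rectangles).** *From any $n\times n$ zero-one matrix $A$, one can compute in polynomial time a matrix $H$ such that every rectangle $U\times U'$ that is quasi-random with some density $p$ satisfies*

$$
\sum_{u\in U,\ v\in U'}|H_{uv}-h(p)|^{1/2}\le9n^2. \tag{6}
$$

*Under the RIM, with probability at least $1-K^2e^{-n}$, every $V_i\times V_j$ with $i\ne j$ is quasi-random with density $p_{ij}$.*

Thus $H$ is accurate to $O(1)$ on most inter-cluster pairs, before any cluster has been found.

## V. Model Order Selection and Clustering Algorithm

**Algorithm 1.** *Input:* $A$ and $\alpha$.

1. Compute $H$ (Sec. V-A).
2. Perform $\lceil5\log n\rceil$ independent runs. In each run, draw $m$ nodes independently and uniformly, choose an order and initial labels (Sec. V-B), and refine the labels (Sec. V-C).
3. The *radius* of a run is the least $x$ such that more than half of all runs gave a partition within distance $x$ of its own. Among the runs with the most frequent order, return one of least radius.

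### A. Estimating the interconnection probabilities

Let $\mathcal Q=\{q\in[0,1]:h(q)\in\mathbb Z\}$. For each $q\in\mathcal Q$, take a weight $\lambda_q\ge0$ and an entrywise nonnegative matrix $M^q$. Write $M=\sum_qM^q$, and solve

$$
\begin{aligned}
\text{maximize}\quad&\sum_{u,v}\log M_{uv}\\
\text{subject to}\quad&\sum_q\lambda_q=1,\qquad M^q\in\lambda_q\mathcal G,\qquad
\|(A-qJ)\circ M^q\|_{\mathcal G}\le9\lambda_q\,n\,(1+s(q)).
\end{aligned}\tag{7}
$$

Then set $H_{uv}=\sum_qh(q)M^q_{uv}/M_{uv}$.

The matrix $M^q$ is a soft selection of pairs on which $A$ looks random with density $q$. The constraints keep it off true blocks of a different density. The objective prevents $M$ from neglecting any large part of a true block.

### B. Selecting the model order

Let $\mathcal S$ be the set of sampled nodes. A node $u\in\mathcal S\setminus W$ *splits* a set $W\subset\mathcal S$ if $|H_{uv}-H_{uv'}|>2T$ for some $v,v'\in W$. The *closure* of a pair is obtained by adding splitting nodes until none remains. Two sampled nodes are *separated* if their closure is all of $\mathcal S$.

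Choose a maximal set $a_1,\dots,a_{\widehat K}$ of pairwise separated nodes, called *anchors*. The order of the run is $\widehat K$. If $\widehat K<3$, the run returns the trivial partition. Otherwise put $\widehat h_{ij}=\widehat h_{ji}=H_{a_ia_j}$ for $i<j$, and label every node by

$$
\widetilde\sigma(v)=\arg\min_i\ \max_{k\ne i}\,|H_{va_k}-\widehat h_{ik}|. \tag{8}
$$

The *list version* tries every subset of $\mathcal S$ of size at least three as the anchors. It refines each labeling and outputs all the results.

### C. Refining the labels

Let $\widehat p_{ij}=h^{-1}(\lfloor\widehat h_{ij}\rfloor)$, and compute $\widehat\Delta_2$ from $\widehat p$ as in (2). Set

$$
L=\max\{3,\min\{\widehat\Delta_2^2,\log n\}\},\quad
w_{ij}=\sqrt{s(\widehat p_{ij})^2+L},\quad
\tau_{ij}=w_{ij}\log L,\quad
b=\frac{Le^{-\sqrt{\log L}}}{n}.
$$

Write $p^\flat$ for the point of $[b,1-b]$ nearest to $p$. For distinct $i,j,k$, we define an affine score $\ell^{ij}_k=-\ell^{ji}_k$. It measures the evidence for label $i$ against label $j$ carried by one potential edge to cluster $k$.

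Call $\{i,j\}$ *far* if some $k\ne i,j$ has $|h(\widehat p_{ik})-h(\widehat p_{jk})|\ge\sqrt L\log L$. For the first such $k$, put

$$
\ell_k^{ij}(x)=\frac{L}{n(\widehat p_{ik}-\widehat p_{jk})}\Big(x-\frac{\widehat p_{ik}+\widehat p_{jk}}2\Big), \tag{9}
$$

and let the other scores of this pair be zero. If $\{i,j\}$ is not far, put, for all $k\neq i,j$,

$$
\ell_k^{ij}(x)=x\log\frac{\widehat p^{\,\flat}_{ik}}{\widehat p^{\,\flat}_{jk}}+(1-x)\log\frac{1-\widehat p^{\,\flat}_{ik}}{1-\widehat p^{\,\flat}_{jk}} . \tag{10}
$$

Adding these scores over the initial clusters is not safe. A few mislabeled nodes can send enough adversarial edges to corrupt the sums of many others. We therefore solve a semidefinite program.

Its variables are a unit vector $z_0$, vectors $z_{vj}$ for all nodes $v$ and labels $j$, matrices $Z^{jk},F^{jk}$, and slacks $\xi_v^{ji}\ge0$. Write $X^{jk}_{vu}=\langle z_{vj},z_{uk}\rangle$, $y_{vj}=\|z_{vj}\|^2$ and $D_j=\operatorname{diag}(y_{vj})_v$. The constraints are as follows.

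- **(R1)** For every $v$, the vectors $z_{vj}$ are orthogonal and sum to $z_0$. All $X^{jk}_{vu}$ are nonnegative.
- **(R2)** For all $v$ and $j$, $\ \sum_u\sum_{k\ne\widetilde\sigma(u)}X^{jk}_{vu}\le L^{-1/5}n\,y_{vj}$.
- **(R3)** For $j\ne k$, $\ (A-\widehat p_{jk}J)\circ X^{jk}=Z^{jk}+F^{jk}$ and
$$
\begin{pmatrix}\tau_{jk}D_j&Z^{jk}\\(Z^{jk})^{\top}&\tau_{jk}D_k\end{pmatrix}\succeq0 .
$$
- **(R4)** For all $v$ and $j\ne i$, $\ \sum_{k\ne i,j}\sum_uX^{jk}_{vu}\,\ell^{ji}_k(A_{vu})\ge-\xi_v^{ji}$.

Minimize $\sum\xi_v^{ji}+\sum\|F^{jk}\|_1$, and give each node $v$ a label maximizing $y_{vj}$.

An ordinary labeling corresponds to $z_{vj}\in\{0,z_0\}$. For such a labeling, (R2) says that it is close to $\widetilde\sigma$. Up to the slacks, (R3) says that its interconnections look random, and (R4) says that each node prefers its own label.

### D. Computational complexity

Program (7) has a concave objective and $O(\sqrt n)$ semidefinite constraints of dimension $O(n)$. The norm constraints take this form by semidefinite duality. Additive accuracy $0.01$ suffices, as shown in Appendix C. Each run takes $O(m^5+nm^2)$ operations before refinement. The refinement has polynomial size, and additive accuracy $1/n$ suffices. As usual, we suppress polynomially small rounding errors.

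## VI. Conclusion

Under the RIM with unrestricted clusters, recovery is governed by the Chernoff information of the connections to third clusters. The optimal exponent is attained in polynomial time, and a constant gap $\Delta$ suffices to select the model order. The homogeneous model is a degenerate case in which this information vanishes, which is why it needs conditions on the clusters.

The exponent is proved only for fixed $\alpha$. We do not claim that $\Delta\ge5T$ is the weakest condition for order selection, and the constant $T$ is too large for practical use. The best dependence on the number of clusters, and a fast algorithm, remain open.

## Appendix

### A. Preliminaries

We use Bernstein's inequality, standard binomial tail bounds, and two published results.

**Grothendieck's inequality** (see [20]). Every real matrix $B$ satisfies $\|B\|_{\mathcal G}\le2\max_{x,y\in\{\pm1\}^n}x^\top By$.

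**Concentration after trimming** [27, Theorem 1.1]. Let $B$ be the adjacency matrix of an $n$-node graph with independent edges, and let $d$ be $n$ times the largest edge probability. With probability at least $1-1/n$, the following holds. If $B'$ is obtained by deleting the edges at any set of at most $10n/d$ nodes, and $B'$ has maximum degree at most $d'$, then $\|B'-\mathbb EB\|\le C(\sqrt d+\sqrt{d'})$. Here $C$ is an absolute constant.

For $p,q\in[0,1]$ and $D=|h(p)-h(q)|$, we have

$$
|s(p)-s(q)|\le D,\qquad \tfrac15D\big(s(p)+s(q)+D\big)\le n|p-q|\le D\big(2s(p)+D\big). \tag{11}
$$

To see this, write $p=\sin^2x$ and $q=\sin^2y$ with $x,y\in[0,\pi/2]$. Then $s(p)=\frac12\sqrt n\sin2x$ and $p-q=\sin(x-y)\sin(x+y)$. Now use $\frac2\pi|x-y|\le|\sin(x-y)|\le|x-y|$ and

$$
\max\big\{\tfrac12(\sin2x+\sin2y),\,|\sin(x-y)|\big\}\le\sin(x+y)\le\sin2x+|x-y| .
$$

By Hölder's inequality, $c_{ij}$ is nonnegative and concave. Hence $\sup c_{ij}\le2c_{ij}(1/2)$, and for $0<\eta\le1/2$,

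$$
\max_{\eta\le t\le1-\eta}c_{ij}(t)\ge(1-\eta)\sup c_{ij}. \tag{12}
$$

Also $c_{ij}(1/2)=-\sum_{k\ne i,j}n_k\log\cos\big((h(p_{ik})-h(p_{jk}))/\sqrt n\big)$. The function $-\log\cos x$ is at least $x^2/2$, and is at most $x^2$ for $|x|\le1$. Therefore

$$
I\ge\alpha\Delta_2^2/2,\qquad\text{and}\qquad I\le2\Delta_2^2\ \text{ if }\Delta_2\le\sqrt n. \tag{13}
$$

### B. Proof of Theorem 1

Let $(i,j)$ attain the minimum in (1). Fix $U\subset V_i$ with $|U|=r$, and move each node of $U$ to cluster $j$ independently with probability $1/2$. Inside the resulting clusters $i$ and $j$, place edges independently with probability $p_{ij}$. Make the other clusters complete graphs.

The graph on $V_i\cup V_j$ is independent of the moves. The only informative data are the edges from each $u\in U$ to the other clusters. Their law is a Bernoulli product measure $P_i$ or $P_j$, according to the label of $u$, and they are independent over $u$.

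Given the graph, the labels in $U$ are thus independent. The smaller posterior probability at each node is an i.i.d. variable with mean $\varepsilon_0=\frac12\sum\min(P_i,P_j)$. Hence, for any rule that guesses these labels, the number of wrong guesses stochastically dominates $\operatorname{Bin}(r,\varepsilon_0)$.

A partition gives such a rule: guess $i$ exactly when the part containing $u$ contains more than half of $V_i\setminus U$. Since $|V_i\setminus U|\ge3\alpha n/4$, the number of wrong guesses is at most $\operatorname{err}$ when $\operatorname{err}<\alpha n/4$. It is also at most $\operatorname{err}$ otherwise, because $r\le\alpha n/4$. The theorem now follows from the binomial lower tail and a union bound over the $N$ outputs, once we show $\varepsilon_0\ge\varepsilon$.

Write $c=c_{ij}$ and $\eta=\frac12(1+I)^{-1/4}$, and let $t$ maximize $c$ on $[\eta,1-\eta]$. Let $\mathbb E_t$ denote expectation under the product measure proportional to $P_i^tP_j^{1-t}$, and let $\psi=\log(P_i/P_j)$ on its support. Put $f(x)=\max\{tx,-(1-t)x\}$, which is 1-Lipschitz. By Jensen's inequality,

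$$
2\varepsilon_0=e^{-c(t)}\,\mathbb E_te^{-f(\psi)}\ge\exp\Big(-I-f(\mathbb E_t\psi)-\sqrt{\operatorname{Var}_t\psi}\Big). \tag{14}
$$

We have $\mathbb E_t\psi=-c'(t)$. If $c'(t)<0$, then $t=\eta$, and concavity and nonnegativity give $|c'(t)|\le I/(1-\eta)$. The case $c'(t)>0$ is symmetric. In all cases $f(\mathbb E_t\psi)\le2\eta I$.

Each Bernoulli coordinate contributes at most $I/(\alpha n)\le1$ to $c(t)$. Divide the coordinates into at most $1+I$ groups, each contributing at most $2$. Let $c_g$ and $\psi_g$ be the contributions of group $g$ to $c$ and $\psi$, with $c_g$ extended continuously to $[0,1]$. Then

$$
\mathbb E_te^{\pm\eta\psi_g}=e^{c_g(t)-c_g(t\pm\eta)}\le e^2 .
$$

So $\mathbb E_t\psi_g^2\le2e^2/\eta^2$, and independence gives $\operatorname{Var}_t\psi\le15(1+I)/\eta^2$. Substituting in (14) yields $2\varepsilon_0\ge\exp(-I-9(1+I)^{3/4})$. Hence $\varepsilon_0\ge\varepsilon$. ∎

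### C. Proof of Theorem 4

Program (7) has a feasible point with finite objective, namely $\lambda_0=1$ and $M^0=J/n^2$. Its feasible set is convex and compact, so an optimum exists and has $M>0$. Let $R$ be the indicator matrix of a rectangle that is quasi-random with density $p$. Note that $R\in\mathcal G$.

*The optimum covers the rectangle.* Choose $q\in\mathcal Q$ with $h(q)=\lfloor h(p)\rfloor$. By (5) and (11),

$$
\|(A-qJ)\circ R\|_{\mathcal G}\le4n(2+s(q))+n(2s(q)+1)\le9n(1+s(q)).
$$

So $\lambda_q=1$, $M^q=R$ is feasible. The derivative of the objective from the optimum toward this point is nonpositive. This says that

$$
\sum_{u,v}R_{uv}/M_{uv}\le n^2 . \tag{15}
$$

*Wrong densities receive little weight.* For any $q\in\mathcal Q$, put $D_q=|h(q)-h(p)|$. We have

$$
(p-q)\langle R,M^q\rangle=\langle(A-qJ)\circ M^q,R\rangle-\langle(A-pJ)\circ R,M^q\rangle .
$$

By the constraints and (5), the right side has absolute value at most $\lambda_qn(13+9s(q)+4s(p))$. If $D_q\ge1$, the lower bound in (11) gives $D_q\langle R,M^q\rangle\le65\lambda_qn^2$. The same bound holds if $D_q<1$, because the entries of $M^q$ are at most $\lambda_q$. Summing over $q$ and using the definition of $H$,

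$$
\sum_{u,v}R_{uv}M_{uv}|H_{uv}-h(p)|\le65n^2 . \tag{16}
$$

The Cauchy–Schwarz inequality applied to (15) and (16) proves (6), with $\sqrt{65}$ in place of $9$.

*Approximate solutions.* Inequality (16) holds at every feasible point with $M>0$. Suppose $M'$ is feasible and within $0.01$ of optimal, and let $x_{uv}=M'_{uv}/M_{uv}$. First-order optimality gives $\sum(x_{uv}-1-\log x_{uv})\le0.01$, so $M'\ge M/1.2$. Then (6) holds with constant $\sqrt{78}<9$.

*Random blocks.* Let $R$ indicate $V_i\times V_j$, and let $p=p_{ij}$. For fixed sign vectors $x,y$, the quantity $x^\top((A-pJ)\circ R)y$ is a sum of independent centered terms bounded by one. Its variance is at most $ns(p)^2/4$. By Bernstein's inequality, it exceeds $2n(1+s(p))$ with probability at most $e^{-2n}$. Only $2^{n_i+n_j}\le2^n$ sign patterns matter. A union bound and Grothendieck's inequality give (5) for all blocks, with the stated probability. ∎

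### D. Proof of Theorem 3

Fix a graph in which all blocks $V_i\times V_j$, $i\neq j$, satisfy (5). Define $e(u,v)=|H_{uv}-h(p_{\sigma(u)\sigma(v)})|$ if $\sigma(u)\ne\sigma(v)$, and $e(u,v)=0$ otherwise. By (6) and $K\le1/\alpha$, independent uniform nodes $u,v$ satisfy

$$
\mathbb P\big(e(u,v)>x\big)\le\frac{9}{\alpha^2\sqrt x}. \tag{17}
$$

Put $r_0=(\sqrt5/m)\,n\sqrt{T/\Delta_2}$. Call a sample $\mathcal S$ *good* if it has three properties:

1. It meets every cluster.
2. All $u,v\in\mathcal S$ have $e(u,v)\le T$.
3. All but at most $r_0$ nodes $v$ have $e(v,u)\le\Delta_2/5$ for every $u\in\mathcal S$.

The first property fails with probability at most $Ke^{-\alpha m}\le1/20$. By (3) and (17), the second fails with probability at most $1/20$. The expected number of exceptions in the third is at most $r_0/20$, so it also fails with probability at most $1/20$. By Hoeffding's inequality, more than half of the runs have good samples with probability at least $1-1/n$. Consider a good sample.

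*Nodes of one cluster are not separated.* By property 2, a node outside $V_i$ cannot split a subset of $V_i$. The closure of a pair in $V_i$ therefore stays in $V_i$. By property 1, it is not all of $\mathcal S$.

*Nodes of different clusters are separated.* Let $W$ be their closure, and let $S$ be the set of clusters that meet $W$. Then $|S|\ge2$.

Suppose $|S|<K$. Since $\operatorname{gap}(S)\ge5T$, there are $i,j\in S$ and $k\notin S$ with $|h(p_{ik})-h(p_{jk})|\ge5T$. A sampled node of $V_k$ then splits $W$, which is impossible. So $W$ meets every cluster.

Now suppose that a sampled node $u\in V_k$ lies outside $W$. The set of all clusters other than $k$ also has gap at least $5T$. Hence $u$ splits $W$, which is again impossible. Thus $W=\mathcal S$.

It follows that there is exactly one anchor in each cluster, and $\widehat K=K$.

*The labels.* This step uses only that the anchors are one node per cluster from a good sample, and that $\Delta_2\ge5T$. Index the clusters so that $a_k\in V_k$. Then $|\widehat h_{ik}-h(p_{ik})|\le T\le\Delta_2/5$.

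Let $v\in V_i$ be a node that is not an exception in property 3. Its score in (8) for label $i$ is at most $2\Delta_2/5$. For $j\ne i$, some $k\ne i,j$ has $|h(p_{ik})-h(p_{jk})|\ge\Delta_2$, so its score for $j$ is at least $3\Delta_2/5$. Therefore $\widetilde\sigma$ has at most $r_0$ errors.

*The final selection.* The most frequent order is $K$, and every good run has radius at most $2r_0$. The selected partition is thus within $2r_0$ of more than half of the runs, and one of those is good. Its error is at most $3r_0$. Since $\alpha\le1/3$, we have $m\ge4/\alpha$, and so $3r_0\le2\alpha n\sqrt{T/\Delta_2}$. ∎

### E. Proof of Theorem 2

Constants in this proof may depend on $\alpha$. Since $I\to\infty$, we have $K\ge3$, and $\Delta_2\to\infty$ by (13).

Consider a good sample and a set of anchors from it with one node per cluster. Under (a), the algorithm chooses such anchors in every good run. Under (b), it tries such a set in every good run. By Appendix D, $\widetilde\sigma$ has $O(n/\sqrt{\Delta_2})$ errors, and $|h(\widehat p_{ij})-h(p_{ij})|\le T+1$.

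The numbers $h(\widehat p_{ij})$ are integers. So there are only $O(1)$ possibilities for the array $\widehat p$ and the indexing of the clusters. By a union bound, we may fix one of them in the probability estimates below. Then $L$ and all the scores are deterministic.

We have $\sqrt L=\min\{\Delta_2,\sqrt{\log n}\}+O(1)$. Thus $L\to\infty$, and for large $n$ the labeling $\widetilde\sigma$ has at most $L^{-1/5}n$ errors. Put $I'=\min\{I,2\log n\}$. By (13), $\alpha L/3\le I'\le3L$ for large $n$.

It suffices to show that refinement leaves at most $ne^{-I'+o(L)}$ errors. This bound is below one when $I>2\log n$, and the final selection loses a factor of at most three, as in Appendix D. We write $f\lesssim g$ for $f\le L^{o(1)}g$.

Let $\beta^{ij}_k$ be the slope of $\ell_k^{ij}$, and let $\mu=L^{9/10}$. For $v\in V_i$ and $j\neq i$, define

$$
\Lambda_v^{ij}=\sum_{k\ne i,j}\ \sum_{u\in V_k}\ell_k^{ij}(A_{vu}).
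$$

This sum involves only inter-cluster pairs.

**Lemma 1 (Scores).** *For distinct $i,j,k$ and $v\in V_i$,*

$$
|\beta_k^{ij}|(\tau_{ik}+\tau_{jk})\lesssim\sqrt L,\qquad n\,|\ell_k^{ij}(\widehat p_{ik})|\lesssim L, \tag{18}
$$

$$
\mathbb E(\mu-\Lambda_v^{ij})_+\le e^{-I'+o(L)} . \tag{19}
$$

*Proof.* Let $g_k$ be the number of neighbors of $v$ in $V_k$, and put

$$
Y=\max_{k\ne i}|g_k-n_k\widehat p_{ik}|/w_{ik}.
$$

By (11), $n|p_{ik}-\widehat p_{ik}|=O(w_{ik})$ and $\operatorname{Var}g_k\le2w_{ik}^2$ for large $n$. Since $w_{ik}\ge\sqrt L$, Bernstein's inequality gives

$$
\mathbb P(Y>x\sqrt L)\le2Ke^{-xL/18}\qquad(x\ge1).
$$

Once (18) is proved, it implies $|\Lambda_v^{ij}|\lesssim L+\sqrt L\,Y$. The event $Y>\sqrt{L\log L}$ then contributes at most $e^{-4L}$ to (19) for large $n$. So it is enough to prove (18) and

$$
\mathbb P\big(\Lambda_v^{ij}<\mu,\ Y\le\sqrt{L\log L}\big)\le e^{-I'+o(L)} . \tag{20}
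$$

*Far pairs.* Let $k$ be the index used in (9). By (11), $|\beta_k^{ij}|(w_{ik}+w_{jk})\le10\sqrt L/\log L$. Also $n\,\ell_k^{ij}(\widehat p_{ik})=L/2$. This proves (18). Moreover,

$$
\Lambda_v^{ij}\ge\alpha L/2-10\sqrt L\,Y/\log L,
$$

so the event in (20) is empty for large $n$.

*Other pairs.* The score (10) can be written as

$$
\ell_k^{ij}(x)=\int_{\widehat p^{\,\flat}_{jk}}^{\widehat p^{\,\flat}_{ik}}\frac{2(x-q)}{s(q)}\,dh(q). \tag{21}
$$

Let $q$ lie in the interval spanned by $\widehat p^{\,\flat}_{ik},\widehat p^{\,\flat}_{jk},p^\flat_{ik},p^\flat_{jk}$. Then $h(q)$ is within $O(\sqrt L\log L)$ of both $h(\widehat p_{ik})$ and $h(\widehat p_{jk})$. Also $s(q)^2\ge nb/2=L^{1-o(1)}$. By (11),

$$
w_{ik}+w_{jk}\lesssim s(q),\qquad n|q-\widehat p_{ik}|\lesssim\sqrt L\,w_{ik}.
$$

Inserting these bounds in (21) proves (18).

Let $\Lambda^*$ be defined like $\Lambda_v^{ij}$, with $p^\flat$ in place of $\widehat p^{\,\flat}$. The endpoints in (21) move by $O(1)$ on the scale $h$. Therefore $|\Lambda_v^{ij}-\Lambda^*|\lesssim Y+\sqrt L$, and the event in (20) implies $\Lambda^*\le2\mu$ for large $n$.

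Let $c^\flat_{ij}$ be the function in (1) computed from $p^\flat$. If the edges from $v$ to $V_k$ had probabilities $p^\flat_{ik}$, then $\mathbb Ee^{-(1-t)\Lambda^*}$ would equal $e^{-c_{ij}^\flat(t)}$. The true expectation is no larger. Indeed, if $p_{ik}<p^\flat_{ik}$, then $p^\flat_{ik}=b\le p^\flat_{jk}$, so deleting edges to $V_k$ can only increase $\Lambda^*$. The case $p_{ik}>p^\flat_{ik}$ is symmetric. Hence

$$
\mathbb P(\Lambda^*\le2\mu)\le\exp\big(2\mu-c_{ij}^\flat(t)\big). \tag{22}
$$

Fix $\eta\in(0,1/2)$ and let $t\in[\eta,1-\eta]$. Suppose that clipping changes the $k$th term of $c_{ij}(t)$. By symmetry, assume that it does so at the lower end. Then $p_{ik}$, $p_{jk}$ and their clipped values are $O(L\log^2L/n)$. Since $L\le\log n$, that term equals

$$
n_k\big(tp_{ik}+(1-t)p_{jk}-p_{ik}^{\,t}p_{jk}^{\,1-t}\big)+o(1),
$$

and the same expansion holds after clipping. Clipping raises each probability by at most $b$. By subadditivity of $x^t$ and $x^{1-t}$, the term decreases by at most

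$$
O\big((nb)^\eta(L\log^2L)^{1-\eta}\big)=o(L).
$$

Thus $c^\flat_{ij}(t)\ge c_{ij}(t)-o(L)$. By (12) and (22), the probability in (20) is at most $e^{-(1-\eta)I'+o(L)}$. Since $\eta$ is arbitrary and $I'\le3L$, this proves (20). ∎

**Lemma 2 (Noise).** *With probability $1-o(1)$, for all $i\ne k$, the restriction of $A-\widehat p_{ik}J$ to $V_i\times V_k$ equals $Z_*^{ik}+F_*^{ik}$, where $\|Z_*^{ik}\|\le\tau_{ik}$ and $\|F_*^{ik}\|_1\le ne^{-8L}$.*

*Proof.* By complementing the block if necessary, assume $p_{ik}\le1/2$. Put $d=np_{ik}$ and $d'=10(d+L)$. By (11), $\sqrt{d'}=O(w_{ik})$.

In the bipartite graph between $V_i$ and $V_k$, a node has degree at least $x\ge d'$ with probability at most $(ed/x)^x\le e^{-x}$. The sum of the degrees that exceed $d'$ therefore has mean at most $ne^{-9(d+L)}$ for large $n$. With probability $1-o(1)$, it is at most $ne^{-8(d+L)}$. In particular, at most $10n/d$ nodes have such a degree.

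Let $F_*^{ik}$ consist of the edges at these nodes. By concentration after trimming, the remainder has norm at most $O(\sqrt{d'})+n|p_{ik}-\widehat p_{ik}|=O(w_{ik})$. This is at most $\tau_{ik}$ for large $n$. If $d=0$, only the second term is present. ∎

*Completion of the proof.* By the two lemmas and Markov's inequality, with probability $1-o(1)$,

$$
\Omega:=\sum_{i\ne j}\sum_{v\in V_i}(\mu-\Lambda_v^{ij})_++\sum_{i\ne k}\|F_*^{ik}\|_1\le ne^{-I'+o(L)} . \tag{23}
$$

This event depends only on the interconnections. The rest of the argument is deterministic.

The true labeling satisfies (R1)–(R4), using the matrices of Lemma 2 padded with zeros, with objective at most $\Omega$. Take any feasible solution with objective at most $\Omega+1/n$, and let

$$
\Theta=\sum_v\sum_{j\ne\sigma(v)}y_{vj}
$$

be its total weight on wrong labels. By (R1), $\sum_jy_{vj}=1$ and $\sum_kX^{jk}_{vu}=y_{vj}$. A node that is rounded incorrectly has weight at least $1/2$ on wrong labels. So there are at most $2\Theta$ errors.

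Fix $i\ne j$ and $v\in V_i$. Add (R4) to the inequality $y_{vj}\Lambda_v^{ij}\ge\mu y_{vj}-(\mu-\Lambda_v^{ij})_+$, and use $\ell_k^{ji}=-\ell_k^{ij}$. This gives

$$
\begin{aligned}
&\mu y_{vj}-\xi_v^{ji}-(\mu-\Lambda_v^{ij})_+\\
&\quad\le\sum_{k\ne i,j}\Big[\sum_{u\notin V_k}X^{jk}_{vu}\,\ell_k^{ji}(A_{vu})+\sum_{u\in V_k}\big(y_{vj}-X^{jk}_{vu}\big)\,\ell_k^{ij}(A_{vu})\Big].
\end{aligned}\tag{24}
$$

In the two inner sums, write respectively

$$
\ell_k^{ji}(x)=\ell_k^{ji}(\widehat p_{jk})+\beta_k^{ji}(x-\widehat p_{jk}),\qquad
\ell_k^{ij}(x)=\ell_k^{ij}(\widehat p_{ik})+\beta_k^{ij}(x-\widehat p_{ik}).
$$

We sum (24) over $v\in V_i$ and bound three kinds of terms.

*Constant terms.* By (R2) and the accuracy of $\widetilde\sigma$,

$$
\sum_u\sum_{l\ne\sigma(u)}X^{jl}_{vu}\le2L^{-1/5}n\,y_{vj}.
$$

The weights in each inner sum of (24) are nonnegative, and their total is at most this quantity. By (18), the constant terms contribute $\lesssim L^{4/5}\Theta$.

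*Linear terms of the first sum.* These may involve adversarial edges, and (R3) controls them. Applied to the indicator vectors of $V_i$ and of the complement of $V_k$, it gives

$$
\Big|\sum_{v\in V_i}\sum_{u\notin V_k}(A_{vu}-\widehat p_{jk})X^{jk}_{vu}\Big|
\le\tau_{jk}\Big(\sum_{v\in V_i}y_{vj}\sum_{u\notin V_k}y_{uk}\Big)^{1/2}+\|F^{jk}\|_1
\le\tau_{jk}\Theta+\|F^{jk}\|_1 .
$$

*Linear terms of the second sum.* These involve only the random block $V_i\times V_k$. We have $y_{vj}-X_{vu}^{jk}=\langle z_{vj},z_0-z_{uk}\rangle\in[0,1]$. Furthermore,

$$
\sum_{v\in V_i}\|z_{vj}\|^2\le\Theta,\qquad
\sum_{u\in V_k}\|z_0-z_{uk}\|^2=\sum_{u\in V_k}(1-y_{uk})\le\Theta .
$$

Lemma 2 therefore gives

$$
\Big|\sum_{v\in V_i}\sum_{u\in V_k}(A_{vu}-\widehat p_{ik})\big(y_{vj}-X^{jk}_{vu}\big)\Big|\le\tau_{ik}\Theta+\|F_*^{ik}\|_1 .
$$

Multiply the last two bounds by the absolute slopes and use (18), which also implies $|\beta_k^{ij}|\lesssim1$. Summing over the $O(1)$ triples $i,j,k$ yields

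$$
L^{9/10}\,\Theta\lesssim\big(L^{4/5}+L^{1/2}\big)\Theta+\Omega+1/n .
$$

Hence $\Theta\le\Omega+1/n$ for large $n$. Since $1/n\le ne^{-I'}$, (23) shows that refinement leaves at most $ne^{-I'+o(L)}$ errors. This proves (b). Together with the selection argument of Appendix D, it proves (a). ∎

### F. Proofs of the corollaries

For Corollary 1, the bound (4) is eventually below one when $I\ge(1+\delta)\log n$. When $I\le(1-\delta)\log n$, apply Theorem 1 with $r=\lfloor n/\log n\rfloor$. Then $r\varepsilon\ge n^{\delta-o(1)}$, which gives the converse.

For Corollary 2, primality of $Q$ makes $\Delta$ of order $\sqrt n$ in (a), and of order $\sqrt{\log n}$ in (b) and (c). In (a), (13) gives $I/\log n\to\infty$. In (b), expanding (1) shows that $c_{ij}(t)/\log n$ converges, uniformly in $t$, to the displayed sum. In (c), it converges uniformly to

$$
\frac{t(1-t)}{2p(1-p)}\sum_{k\ne i,j}\rho_k(Q_{ik}-Q_{jk})^2,
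$$

which is largest at $t=1/2$. Corollary 1 applies in each case. ∎
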